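# The Price of Decentralization for Subgradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subgradient method can be run by $K$ agents who each control $n$ variables and see only their own block of the subgradient. We ask how fast any mechanism with this information can be. For a convex system with Slater margin $\epsilon$, a planner who sees a subgradient of a violated constraint finds a feasible point in $O(Kn\log(K/\epsilon))$ rounds. We show that three agents need $\Theta(\epsilon^{-2})$ rounds, already when $n$ is of order $\log(1/\epsilon)$. The constant stepsize subgradient method is therefore an optimal decentralized mechanism, and decentralization has an exponential cost. If the reported constraint is a deterministic function of the current point, faster mechanisms exist. Up to logarithmic factors, the complexity is then $\min\{\epsilon^{-2},n^2\}$ for two agents, $n^K$ for a fixed number of agents at high accuracy, and $1/\epsilon$ for $\log_2(1/\epsilon)$ scalar agents. For saddle-point problems with exact subgradients and two agents, the deterministic complexity at high accuracy is $n^2$ up to logarithmic factors.

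**Keywords:** subgradient methods, decentralized mechanisms, saddle points, Slater condition, averaging, lower bounds.

## 1 Introduction

We consider convex problems whose decision vector $z=(z^1,\dots,z^K)$ is divided among $K$ agents. In each round, agent $i$ chooses $z^i\in Z_i\subset\mathbb R^n$, a subgradient $s=(s^1,\dots,s^K)$ is evaluated at $z$, and agent $i$ is shown $s^i$ only. This information suffices for the iteration

$$z^i_{t+1}=\mathcal P_{Z_i}[z^i_t-\alpha s^i_t],\qquad i=1,\dots,K. \tag{1}$$

For this reason, Arrow, Hurwicz, and Uzawa [2] regarded gradient methods as mechanisms for allocating resources. Nedić and Ozdaglar [16] gave finite-time estimates for (1) with averaging, for saddle-point problems and for convex programs under the Slater condition. They proposed the method for decentralized allocation problems that are not separable. With the best stepsize, their estimates give accuracy $\epsilon$ in $O(\epsilon^{-2})$ rounds. The same rate appears in networked variants such as [15].

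It is natural to ask whether a better mechanism with the same information exists. The classical lower bound of Nemirovski and Yudin [18] answers this only in dimension of order $\epsilon^{-2}$ or more. In lower dimension a central planner can use cutting planes, which need a number of rounds logarithmic in $1/\epsilon$. Cutting-plane methods, however, use the whole subgradient.

Our first results concern finding a feasible point of a convex system with Slater margin $\epsilon$, when $s$ is a subgradient of some violated constraint. Both (1) and cutting-plane methods work under any rule for selecting this constraint. The decentralized complexity, in contrast, depends on whether the rule may be random.

If it may, then three agents need $\Omega(\epsilon^{-2})$ rounds as soon as $n\ge400\log(1/\epsilon)$ (Proposition 1). Thus (1) is optimal up to a constant factor on problems that a planner solves in $O(\log^2(1/\epsilon))$ rounds. The agents may have unlimited memory, unlimited computing power, and shared randomness.

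If the rule is deterministic, the optimal number of rounds satisfies

$$\frac{c}{\log^2(2n)}\min\Big\{\frac1{\epsilon^2},\ \frac n\epsilon,\ (n+1)^K\Big\}\ \le\ T_{\rm det}\ \le\ \min\Big\{\frac{5K^2}{\epsilon^2},\ \frac{\mathrm{poly}(K,n,\log\frac1\epsilon)}{\epsilon},\ \Big(Cn\log\frac{2K}\epsilon\Big)^K\Big\} \tag{2}$$

(Propositions 1–4). The following table lists cases in which our bounds match, up to factors polylogarithmic in $n/\epsilon$.

| Rule | Agents | Range | Rounds |
|---|---|---|---|
| random | fixed $K\ge3$ | $n\ge400\log(1/\epsilon)$ | $\epsilon^{-2}$ |
| deterministic | $K=2$ | all $n,\epsilon$ | $\min\{\epsilon^{-2},n^2\}$ |
| deterministic | fixed $K\ge2$ | $\epsilon\ge1/n$ | $\epsilon^{-2}$ |
| deterministic | fixed $K\ge2$ | $\epsilon\le n^{1-K}$ | $n^K$ |
| deterministic | $K=\lceil\log_2(1/\epsilon)\rceil$ | $n=1$ | $1/\epsilon$ |

Our last result concerns exact subgradients of a single convex-concave function, as in [16]. For two agents and $\epsilon\le n^{-3}$, the deterministic complexity lies between $cn^2\log(1/\epsilon)/\log n$ and $Cn^2\log^2(1/\epsilon)$ (Proposition 5). Dividing the variables between two agents thus costs a factor of about $n$.

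The informational requirements of adjustment processes were studied by Saari and Simon [20], and those of uncoupled dynamics in general games by Hart and Mas-Colell [12] and Hart and Mansour [11]. For zero-sum matrix games, uncoupled dynamics attain nearly the rate $1/T$ [5]. Work on the communication complexity of convex optimization [23, 9] counts explicit messages between parties who hold parts of the data. Luo, Rodomanov, and Stich [13] divide the variables and the partial gradients as we do, and determine the communication cost of gradient-span methods for smooth saddle-point problems in high dimension. We know of no earlier superpolynomial lower bound for convex problems under the information pattern of (1).

The closest results in spirit are lower bounds for methods with limited memory [14, 4, 3]. In particular, Blanchard [3] shows that gradient descent is Pareto-optimal in memory and queries for feasibility problems. From Marsden, Sharan, Sidford, and Valiant [14] we take the device of hiding useful subgradients behind a random linear system. Its use with an adaptive adversary follows [4]. We also use accuracy certificates [17], Gaussian variables with a constant sum [24], a convexification lemma from repeated games [21, 8], and the classical idea of signalling through actions [25]. Nested cutting-plane schemes are standard when information is shared; see [7] for recent work.

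Section 2 gives the model. Section 3 proves the optimality of (1). Sections 4 and 5 prove the remaining bounds in (2). Section 6 treats saddle-point problems, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and Terminology

We write $x'y$ for the inner product, $\|\cdot\|$ for the Euclidean and operator norms, and $\mathcal P_W$ for the projection on $W$. Superscripts index agents, and $x(l)$ is the $l$-th coordinate of $x$. A convex body is a compact convex set with nonempty interior. The letters $c$ and $C$ denote positive absolute constants. Logarithms are natural unless a base is shown, and $0<\epsilon\le1/2$ throughout.

Besides the minimax theorem, Carathéodory's theorem, and the Azuma–Hoeffding inequality, we use the following known results.

**Theorem 1**

(a) *(Grünbaum [10])* A halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

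(b) *(Shapley–Folkman [22])* Let $S_1,\dots,S_m\subset\mathbb R^D$. Every point of $\sum_j\operatorname{conv}S_j$ equals $\sum_ja_j$, with $a_j\in\operatorname{conv}S_j$ for all $j$ and $a_j\in S_j$ for all but at most $D$ indices.

(c) *(Gaussian norms [6])* A standard Gaussian vector in $\mathbb R^d$ has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. A $d\times d$ standard Gaussian matrix has norm above $3\sqrt d$ with probability at most $e^{-d/2}$.

### 2.2 Decentralized Mechanisms

Let $Z=Z_1\times\dots\times Z_K$. In round $t$ the agents play a point $z_t\in Z$, and a *report* $s_t$ is generated. The block $s_t^i$ is the *reading* of agent $i$. A *mechanism* specifies $z_t^i$ as a function of the earlier readings of agent $i$ and a random seed common to all agents. It may depend on $Z$ and $\epsilon$. It is deterministic if it ignores the seed. We count rounds only.

**Assumption 1** *(Boundedness)* Each $Z_i$ is a convex body in the unit ball of $\mathbb R^n$, and every reading has norm at most one.

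This assumption is in force throughout. In the lower bounds, each $Z_i$ is the unit ball.

In the *feasibility problem*, the agents seek $z\in Z$ with $g_j(z)\le0$ for all $j\in J$. The $g_j$ are unknown real-valued convex functions satisfying the following.

**Assumption 2** *(Slater Margin)* Some $\bar z\in Z$ satisfies $g_j(\bar z)\le-\epsilon$ for all $j\in J$.

At an infeasible point, the report is a subgradient of a violated constraint, as in the relaxation method [1] and Polyak's method [19]. It is a primal subgradient of the Lagrangian $\mu'g(z)$, at a price vector $\mu$ that the agents do not control. Under a *random rule*, the report is drawn afresh from a distribution depending only on the current point. Under a *deterministic rule*, it is a function $F(z)$.

The process stops at the first feasible point. In the analysis we let it continue, with zero reports at feasible points. We denote by $T_{\rm ran}(K,n,\epsilon)$ the least $T$ with the following property: for every $Z$, some mechanism reaches a feasible point within $T$ rounds with probability at least $2/3$, for every system and every random rule. We define $T_{\rm det}\le T_{\rm ran}$ in the same way for deterministic rules.

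In the *saddle-point problem*, $Z=X\times M$ after a reordering of coordinates, and $\mathcal L(x,\mu)$ is convex-concave on $X\times M$. The report is $F(x,\mu)=(\mathcal L_x,-\mathcal L_\mu)$ for a fixed selection of subgradients. Each agent outputs its block of a point $(\hat x,\hat\mu)$, whose *gap* is

$$\max_{\mu\in M}\mathcal L(\hat x,\mu)-\min_{x\in X}\mathcal L(x,\hat\mu).$$

Convex minimization is the case with no variables $\mu$.

### 2.3 Basic Relations

For weights $\omega_t\ge0$ that sum to one, define the *residual* (cf. [17])

$$\mathrm{Res}=\max_{w\in Z}\sum_t\omega_ts_t'(z_t-w)=\sum_{i=1}^K\ \max_{w^i\in Z_i}\sum_t\omega_t(s_t^i)'(z_t^i-w^i).$$

Our upper bounds all come from making this quantity small.

**Lemma 1**

(a) In the feasibility problem, if $\mathrm{Res}\le\epsilon$, then some $z_t$ is feasible.

(b) Suppose that at feasible points the report is instead a subgradient of a real-valued convex objective $f$, with constrained minimum $f^*$. If $\mathrm{Res}\le r$ with $0\le r\le\epsilon$, then some feasible $z_t$ satisfies
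$$f(z_t)\le f^*+r\Big(1+\frac{f(\bar z)-f^*}{\epsilon}\Big).$$

(c) In the saddle-point problem, the gap of $\sum_t\omega_tz_t$ is at most $\mathrm{Res}$.

*Proof.* (a) At an infeasible $z_t$, we have $s_t'(z_t-\bar z)\ge g_j(z_t)-g_j(\bar z)>\epsilon$ for the reported $j$.

(b) Let $z^*$ be optimal and let $w=z^*+(r/\epsilon)(\bar z-z^*)$, so that $g_j(w)\le-r$ for all $j$. Some round has $s_t'(z_t-w)\le r$. As in (a), this $z_t$ is feasible. Hence $f(z_t)\le f(w)+r$, and convexity of $f$ gives the bound.

(c) For $w=(x,\mu)$, the subgradient inequalities give $\mathcal L(x_t,\mu)-\mathcal L(x,\mu_t)\le s_t'(z_t-w)$. Averaging and using Jensen's inequality proves the claim. ∎

The next lemma is the center-of-gravity method in certificate form [18, 17].

**Lemma 2** *(Cutting Planes)* Let $W$ be a convex body in the unit ball of $\mathbb R^n$, and let $0<\eta<1$. One can adaptively choose $N_0=\lceil3n\log(2/\eta)\rceil$ points $v_t\in W$, receiving arbitrary vectors $h_t$ with $\|h_t\|\le1$, so that
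$$\sum_t\lambda_th_t'(v_t-w)\le\eta\qquad\text{for all }w\in W$$
for some probability vector $\lambda$ with at most $n+2$ nonzero entries.

*Proof.* Write $\ell_t(w)=h_t'(v_t-w)$. Let $W_1=W$, let $v_t$ be the centroid of $W_t$, and let $W_{t+1}=\{w\in W_t\mid\ell_t(w)\ge0\}$.

Suppose some $w\in W$ has $\ell_t(w)>\eta$ for all $t$. Then no $h_t$ is zero, and $W_{N_0+1}$ contains $w+\frac\eta2(W-w)$. Theorem 1(a) gives $(\eta/2)^n\le(1-1/e)^{N_0}$, which is false. Hence $\max_w\min_t\ell_t(w)\le\eta$, and the minimax theorem provides $\lambda$. Carathéodory's theorem, in the $(n+1)$-dimensional space of affine functions, reduces its support. ∎

Applied to $Z/\sqrt K$, this shows that a planner who sees the whole report needs $O(Kn\log(K/\epsilon))$ rounds under any rule.

## 3 Optimality of the Subgradient Method

We show that a valid cut can be divided among three agents so that each of them sees almost pure noise.

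**Proposition 1**

(a) Method (1) with $\alpha=2/\sqrt T$ reaches a feasible point within $T=\lceil4K^2/\epsilon^2\rceil$ rounds, under any rule.

(b) For all $K\ge3$,
$$T_{\rm ran}(K,n,\epsilon)\ge\min\Big\{\frac1{1600\,\epsilon^2},\ \frac{e^{n/200}}{16}\Big\}.$$

*Proof.* (a) This is the standard estimate (cf. [16, Lemmas 1 and 2]). Since the projection is nonexpansive,
$$\|z_{t+1}^i-w^i\|^2\le\|z_t^i-w^i\|^2-2\alpha(s_t^i)'(z_t^i-w^i)+\alpha^2.$$
With uniform weights, summation gives $\mathrm{Res}\le K(2/(\alpha T)+\alpha/2)\le\epsilon$. Lemma 1(a) applies.

(b) The system involves only agents 1, 2, and 3. Draw $\bar z^1,\bar z^2,\bar z^3$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. The constraints are
$$s'(z-\bar z)\le\epsilon\qquad\text{for all }s=(s^1,s^2,s^3)\text{ with }\|s^i\|\le1.$$
They satisfy Assumption 2.

Call $z$ *blind* if $|(\bar z^i)'z^i|\le1/5$ for $i=1,2,3$. At a blind point, the distances $r_i=\|z^i-\bar z^i\|$ satisfy
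$$4/5\le r_i\le\sqrt{12/5}<8/5.$$
Hence $z$ is infeasible, and $r_1,r_2,r_3$ are the side lengths of a triangle. Choose unit vectors $a_1,a_2,a_3\in\mathbb R^2$ with $\sum_ir_ia_i=0$. Choose orthogonal matrices $R_i$ with $r_iR_ie_1=z^i-\bar z^i$, where $e_1$ is the first coordinate vector. For an $n\times2$ standard Gaussian matrix $\Gamma$, let

$$s^i=-\epsilon\bar z^i+\frac1{4\sqrt n}R_i\Gamma a_i. \tag{3}$$

The noise terms cancel in the inner product with $z-\bar z$:
$$s'(z-\bar z)=\epsilon\sum_i\big(1-(\bar z^i)'z^i\big)+\frac1{4\sqrt n}e_1'\Gamma\sum_ir_ia_i\ge\frac{12}5\epsilon.$$
So $s$ is the gradient of a violated constraint whenever its blocks have norm at most one. The rule reports $s$ in that case. In all other cases it reports an arbitrary violated constraint, if there is one.

Each $s^i$ in (3) has the law $N(-\epsilon\bar z^i,I/(16n))$, whatever the blind point is. Consider an *ideal process* that uses (3) at all blind points regardless of norms, and independent vectors with the same marginal laws elsewhere. It agrees with the actual process until a point is not blind or a reading has norm above one.

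Fix the seed. In the ideal process and given $\bar z$, the readings of agent $i$ are independent over time, with the law just stated. Compare the joint law of $\bar z^i$ and $T$ readings with the law in which the readings are independent $N(0,I/(16n))$ vectors, independent of $\bar z^i$. Under the latter law, the likelihood ratio has second moment $\exp(16n\epsilon^2T)$. Also under that law, $z_t^i$ is independent of $\bar z^i$, so Hoeffding's inequality bounds the probability of $|(\bar z^i)'z_t^i|>1/5$ by $2e^{-n/50}$.

Let $T\le1/(1600\epsilon^2)$. By the Cauchy–Schwarz inequality, in the ideal process we have
$$\Pr\big[|(\bar z^i)'z_t^i|>1/5\big]\le\sqrt2\,e^{8n\epsilon^2T-n/100}\le\sqrt2\,e^{-n/200}\qquad\text{for }t\le T.$$
By Theorem 1(c), each reading has norm above one with probability at most $e^{-n/2}$. Therefore, with probability at least $1-8Te^{-n/200}$, the first $T$ points of the actual process are all blind. If also $T\le e^{n/200}/16$, the success probability averaged over $\bar z$ is at most $1/2$. ∎

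The system can be made finite by rounding each block of $s$ to an $(\epsilon/5)$-net of the unit ball. This lowers $s'(z-\bar z)$ by at most $6\epsilon/5$ and gives the agents no more information. The proof also allows $Z_i=[-n^{-1/2},n^{-1/2}]^n$, so the bound persists when each of the $3n$ variables has its own agent.

## 4 Faster Mechanisms for Deterministic Rules

Under a deterministic rule, the agents can reproduce a report by returning to the same point. We give two ways of using this. In this section, $F$ is an arbitrary map on $Z$ whose blocks have norm at most one.

### 4.1 Discounted Averaging

The weights $\lambda$ of Lemma 2 are known only to the agent who computes them. We replace them with weights fixed in advance, using the device of [21, 8].

**Lemma 3** *(Fixed Weights)* For $0<\eta<1$, there is a probability vector $(\omega_1,\dots,\omega_N)$ with $N\le Cn\log(2/\eta)$, depending only on $n$ and $\eta$, with the following property. For every convex body $W$ in the unit ball, some deterministic strategy queries any map $H$ from $W$ to the unit ball at points $v_1,\dots,v_N$ satisfying
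$$\sum_t\omega_tH(v_t)'(v_t-w)\le\eta\qquad\text{for all }w\in W.$$

*Proof.* First apply Lemma 2 with accuracy $\eta/2$, giving these rounds weight zero. We obtain at most $m=n+2$ points with positive $\lambda_t$. Regard $\lambda_t$ as a debt owed to $v_t$.

Let $R=\lceil m\log(8/\eta)\rceil$. The next rounds, numbered $r=0,\dots,R-1$, have weights $\frac1m(1-\frac1m)^r$. In each of them, query a point with the largest debt, and reduce that debt by the weight of the round. The total debt before round $r$ is $(1-\frac1m)^r$, so no debt becomes negative.

The debt remaining at the end is at most $\eta/8$. Give this weight to one last round at any point. Since $|H(v)'(v-w)|\le2$, the sums weighted by $\omega$ and by $\lambda$ differ by at most $\eta/2$. ∎

**Proposition 2** A deterministic mechanism achieves $\mathrm{Res}\le\epsilon$ in $(Cn\log(2K/\epsilon))^K$ rounds, with weights fixed in advance.

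*Proof.* Use Lemma 3 with $\eta=\epsilon/K$. Index the rounds lexicographically by $(t_1,\dots,t_K)\in\{1,\dots,N\}^K$, with weights $\omega_{t_1}\cdots\omega_{t_K}$.

Agent $i$ restarts the strategy of Lemma 3 whenever $(t_1,\dots,t_{i-1})$ changes. It holds its $t_i$-th query fixed while $(t_{i+1},\dots,t_K)$ runs through all values. As the answer to that query, it uses the average of its readings over these rounds, with weights $\omega_{t_{i+1}}\cdots\omega_{t_K}$.

The later agents restart at the beginning of each such stretch, and they and $F$ are deterministic. The answer is therefore a function of $(z^1,\dots,z^i)$ alone, and it has norm at most one. Hence Lemma 3 applies to agent $i$ for each fixed $(t_1,\dots,t_{i-1})$. Averaging over these indices bounds the $i$-th term of the residual by $\eta$. ∎

### 4.2 A Mechanism with Rate $1/T$

For many agents the preceding bound is exponential. We now give a mechanism whose cost is polynomial in $K$ and $n$ and nearly linear in $1/\epsilon$. Here "polynomial" means bounded by a fixed polynomial in $K$, $n$, and $\log(1/\epsilon)$.

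Each agent rounds the coordinates of its readings toward zero, to multiples of $1/\lceil4K\sqrt n/\epsilon\rceil$. This changes any residual by at most $\epsilon/2$. For the rest of this subsection, $F$ denotes the rounded map.

Let $P$ be the least power of two with $P\ge32K^3n/\epsilon$. A *table* is a list $z_1,\dots,z_P\in Z$, of which agent $i$ stores its own *row* $(z_p^i)_p$. A *pass* consists of $P$ rounds in which a table is played. For a set $U$ of agents, the superscript $U$ selects their blocks.

**Lemma 4** Suppose the agents in $U$ can exchange messages, while the others keep their rows fixed. With polynomially many passes and bits, the agents in $U$ can find new rows for which

$$\frac1P\sum_{p=1}^PF^U(z_p)'(z_p^U-w)\le\frac\epsilon{2K}\qquad\text{for all }w\in\prod_{i\in U}Z_i. \tag{4}$$

*Proof.* For an interval $I\subset\{1,\dots,P\}$ and a joint action $v$ of $U$, let
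$$\ell_{I,v}(w)=\sum_{p\in I}F^U(v,z_p^{-U})'(v-w).$$
These affine functions lie in a space of dimension $D\le2Kn$. After one pass in which $U$ plays $v$ throughout, any $\ell_{I,v}$ can be made known to all of $U$ with polynomially many bits.

Apply Lemma 2, rescaled by $\sqrt K$, to the map $v\mapsto\frac1P\sum_pF^U(v,z_p^{-U})$. This gives polynomially many points $v$, and a convex combination $\ell$ of the functions $\ell_{\{1,\dots,P\},v}$, with $\ell\le P\epsilon/(4K)$ on the action set of $U$.

We maintain a partition into dyadic intervals and a representation $\ell=\sum_I\ell_I$, where $\ell_I$ is a convex combination of the $\ell_{I,v}$. Call $I$ *mixed* if the combination uses more than one $v$. Start with a single interval. At each step, halve every mixed interval and let both halves inherit its coefficients. Then apply Theorem 1(b) to the halves, so that at most $D$ of them remain mixed. Each step takes polynomially many bits.

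After $\log_2P$ steps, the mixed intervals are single indices. Assign any one of the points $v$ to each of them. This changes the sum by at most $4KD\le P\epsilon/(4K)$. Every interval now has a single point $v$, and these points define rows satisfying (4). ∎

**Proposition 3** We have $T_{\rm det}(K,n,\epsilon)\le\mathrm{poly}(K,n,\log(1/\epsilon))/\epsilon$, and the bound is attained by a deterministic mechanism.

*Proof.* *Channels.* A *switch* of agent $j$ is a pair of passes in which $j$ plays first its old row and then its new row. The two rows may be equal. All other agents play the same rows in both passes. If an agent $i\ne j$ receives different reading sequences in the two passes, it records an edge $j\to i$.

A switch can later be replayed in one pass. The other agents repeat the rows they used in it, and $j$ chooses one of its two rows. This sends one bit from $j$ to every agent that recorded an edge in that switch. Replaying all past switches thus lets each agent send a bit along all its outgoing edges, without knowing what they are. By repeating this and forwarding messages $K$ times, each agent can send a message of fixed length to all its descendants.

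*Epochs.* The mechanism starts from any table and runs for $K^2$ epochs. Each epoch uses the graph of edges recorded in earlier epochs. First, every agent sends out its list of incoming edges, so each agent learns the graph on its ancestors. In particular, it learns its strongly connected component $U$ and the label $(a,b)$ of $U$. Here $a$ is the number of ancestors of $U$, including its members, and $b=\min U$.

The $K^2$ possible labels are then processed in lexicographic order, each in a time slot of fixed length. In its slot, a component runs Lemma 4. Working passes, in which the other agents play their current rows, alternate with message periods on a fixed schedule. The slot ends with one switch for each $j=1,\dots,K$. In these switches the members of the component adopt their new rows, and the other agents keep theirs.

There are at most $K^5$ switches in all, so the total number of passes is polynomial.

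*Correctness.* There are fewer than $K^2$ possible edges, so some epoch records no new edge. Consider a component $U$ in that epoch. It satisfies (4) at the end of its slot. An agent $j$ with a later label is not an ancestor of $U$, because an ancestor outside $U$ has strictly fewer ancestors than $U$. Hence a change of row by $j$ leaves the readings of $U$ unchanged, as otherwise a new edge would be recorded.

The last table played in this epoch therefore satisfies (4) for every component. With uniform weights, its residual for the unrounded reports is at most $\epsilon$. By Lemma 1(a), it contains a feasible point. ∎

## 5 Lower Bounds for Deterministic Rules

We first show that two agents need about $n^2$ rounds. We then show that each further agent can multiply this cost by $n+1$.

### 5.1 A Bound on the Number of Explored Directions

Let $d\le n/2$. We use $d$ variables $x$ of agent 1 and $2d$ variables $(y,u)\in\mathbb R^d\times\mathbb R^d$ of agent 2. Let $A$ be a $d\times d$ matrix with independent $N(0,1/(9d))$ entries, and define
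$$G(z)=\max\{\|x-y\|_\infty,\ \|Ax-u\|_\infty\}.$$
This is a maximum of $4d$ linear functions. Their gradients with respect to $(y,u)$, together with zero, form a set $S$ of $4d+1$ vectors that does not depend on $A$.

Fix $\tau,\sigma>0$. A round is *open* if $G(z_t)\le\tau$. An open round is *novel* if $y_t$ is at distance more than $\sigma$ from the span of the vectors $y$ of the earlier novel rounds.

**Lemma 5** Fix positive integers $T,k$ and a deterministic strategy of agent 2. With probability at least
$$1-e^{-d/2}-(8d+2)^T\big(10\tau\sqrt d/\sigma\big)^{dk},$$
the matrix $A$ has the following two properties. First, $\|A\|\le1$. Second, every play of length $T$ in which the readings of agent 2 lie in $S$ has fewer than $k$ novel rounds, whatever agent 1 does.

*Proof.* Theorem 1(c) bounds the probability of $\|A\|>1$. If $\|A\|\le1$, every open round satisfies

$$\|Ay_t-u_t\|\le\|A(y_t-x_t)\|+\|Ax_t-u_t\|\le2\tau\sqrt d. \tag{5}$$

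Record, for each round, the reading of agent 2 and whether the round is open. There are $(8d+2)^T$ possible records. A record determines all the pairs $(y_t,u_t)$ and the novel rounds, without reference to $A$.

Fix a record with at least $k$ novel rounds, and let $t$ be one of them. Given the vectors $Ay$ of the earlier novel rounds, $Ay_t$ is Gaussian with covariance at least $\sigma^2I/(9d)$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. So the conditional probability of (5) is at most
$$\Big(\frac{9d}{2\pi\sigma^2}\Big)^{d/2}\Big(\frac{2\pi e}d\Big)^{d/2}(2\tau\sqrt d)^d\le\big(10\tau\sqrt d/\sigma\big)^d.$$
Multiplying over the first $k$ novel rounds and summing over records completes the proof. ∎

### 5.2 Two Agents

Let $h=1/(2\sqrt d)$ and $\tau=1/(200d)$, so that $\tau\sqrt d=h/100$. Draw $\xi$ uniformly from $\{\pm h\}^d$, independently of $A$. The *core system* lists the $4d$ linear inequalities forming $G(z)\le\tau$, followed by
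$$\pm\big(x(l)-\xi(l)\big)\le\tau,\qquad l=1,\dots,d.$$
The rule reports the gradient of the first violated inequality.

Every inequality has the form $s'(z-\bar z)\le\tau$ with $\bar z=(\xi,\xi,A\xi)$. When $\|A\|\le1$, Assumption 1 holds and the Slater margin is $\tau$.

**Lemma 6** There are absolute constants $c_0>0$ and $d_0\in\mathbb N$ such that the following holds for $d\ge d_0$ and $T\le c_0d^2/\log^2d$. For every mechanism, with probability at least $9/10$, we have $\|A\|\le1$ and none of the first $T$ points satisfies the core system.

*Proof.* Fix the seed. Apply Lemma 5 with $\sigma=20\tau\sqrt d$ and $k=\lfloor d/(5\log_2(37d))\rfloor$. Except with probability $e^{-d/2}+(8d+2)^T2^{-dk}$, we have $\|A\|\le1$, and the novel vectors $y_t$ span a subspace $V$ of dimension less than $k$. In every open round, $x_t$ is within distance $\sigma+\tau\sqrt d=0.21h$ of $V$.

Let $t_l$ be the first open round $t\le T$ with $|x_t(j)-\xi(j)|\le\tau$ for all $j<l$. All earlier reports depend only on $A$ and $\xi(1),\dots,\xi(l-1)$. These variables therefore determine whether $t_l$ exists and, if it does, the point $x_{t_l}$. Given them, the event
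$$E_l=\{t_l\text{ does not exist, or }|x_{t_l}(l)-\xi(l)|\ge h\}$$
has probability at least $1/2$. It is determined once $\xi(l)$ is also given. By the Azuma–Hoeffding inequality, at least $d/4$ of the events $E_l$ occur, except with probability $e^{-d/8}$.

For small $c_0$ and large $d_0$, the exceptional probabilities total at most $1/10$. Suppose that no exception occurs and that a feasible point is reached, so that every $t_l$ exists. On $W=V+\operatorname{span}\{\xi\}$, define the positive definite quadratic forms
$$\Phi_l(w)=\frac{h^2}9\|w\|^2+\sum_{j\le l}w(j)^2,\qquad l=0,\dots,d.$$

If $E_l$ occurs, let $w$ be the projection of $x_{t_l}-\xi$ on $W$. Then $\|w\|\le3/2$, the first $l-1$ coordinates of $w$ form a vector of norm at most $0.22h$, and $|w(l)|\ge0.79h$. Consequently,
$$\Phi_{l-1}(w)\le h^2/4+(0.22h)^2\le w(l)^2,$$
so $\Phi_l(w)\ge2\Phi_{l-1}(w)$. Since $\Phi_l\ge\Phi_{l-1}$ on all of $W$, it follows that $\det\Phi_l\ge2\det\Phi_{l-1}$. For the other indices the determinant does not decrease. Therefore
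$$2^{d/4}\le\frac{\det\Phi_d}{\det\Phi_0}=(1+36d)^{\dim W}\le(37d)^k\le2^{d/5},$$
a contradiction. ∎

### 5.3 Many Agents

Each additional agent will block the reports of the core system unless it plays in a secret region. Its own readings do not tell it which region this is.

**Proposition 4** For all $K\ge2$ and $n\ge1$,
$$T_{\rm det}(K,n,\epsilon)\ge\frac c{\log^2(2n)}\min\Big\{\frac1{\epsilon^2},\ \frac n\epsilon,\ (n+1)^K\Big\}.$$
The bound holds for finite systems of linear inequalities.

*Proof.* *Construction.* Agents 1 and 2 have the variables of the core system. Choose $2\le m\le K$ and integers $q_3,\dots,q_m\in[2,n+1]$. Agents after $m$ always read zero. Let $Q_2=1$, $Q_i=q_3\cdots q_i$, $Q=Q_m$, and $\gamma=\tau/Q$.

For $3\le i\le m$, fix $q_i$ unit vectors in $\mathbb R^n$ with sum zero and pairwise inner products $-1/(q_i-1)$. Let $b_i(z^i)$ be the first of them that has the largest inner product with $z^i$. Then $b_i(z^i)'z^i\ge0$. Choose one of the vectors, $\theta_i$, uniformly and independently, and set
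$$\bar z^i=\gamma(Q_i-Q_{i-1})\theta_i.$$
Call agent $i$ *aligned* if $b_i(z^i)=\theta_i$. We have

$$b_i(z^i)'(z^i-\bar z^i)\ge\begin{cases}-\gamma(Q_i-Q_{i-1})&\text{if }i\text{ is aligned},\\ \gamma Q_{i-1}&\text{otherwise.}\end{cases} \tag{6}$$

Define a map $F$ as follows. For $3\le i\le m$, its $i$-th block is $b_i(z^i)$ if agents $3,\dots,i-1$ are all aligned, and zero otherwise. Its first two blocks are the core report if agents $3,\dots,m$ are all aligned, and zero otherwise. Call $z$ a *hit* if all these agents are aligned and the core system is satisfied.

If $i$ is the first agent that is not aligned, (6) gives
$$F(z)'(z-\bar z)\ge\gamma Q_{i-1}-\gamma(Q_{i-1}-1)=\gamma.$$
If all are aligned and the core system is violated, then $F(z)'(z-\bar z)\ge\tau-\gamma(Q-1)=\gamma$.

Now take the system $s'(z-\bar z)\le\gamma/2$, where $s$ ranges over the finitely many values of $F$. Its Slater margin is $\gamma/2=1/(400dQ)$. Every point that is not a hit is infeasible, and there $F(z)$ is the gradient of a violated constraint. The rule reports $F(z)$ at these points, and any valid report at hits. To bound the time of the first hit, we may run the process with $F$ everywhere.

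*Analysis.* Fix the seed. By induction on $i\ge3$, the readings and actions of agent $i$ depend only on $\theta_3,\dots,\theta_{i-1}$. Hence, in any given round, agents $3,\dots,m$ are all aligned with probability $1/Q$. Call such a round *live*. By Markov's inequality, with probability at least $9/10$, at most $10T/Q$ of the first $T$ rounds are live.

Given the $\theta_i$, the set of live rounds is fixed and independent of $(A,\xi)$. Agents 1 and 2 read zero in the other rounds, so their play in the live rounds is a mechanism for the core system. Suppose $d\ge d_0$ and $10T/Q\le c_0d^2/\log^2d$. By Lemma 6, with probability at least $4/5$, the instance is admissible and no hit occurs in $T$ rounds. Thus

$$T_{\rm det}\ge\frac{c_0Qd^2}{10\log^2d}\qquad\text{whenever }d_0\le d\le\frac n2\text{ and }400dQ\epsilon\le1. \tag{7}$$

*Choice of parameters.* Let $d=\lfloor\min\{n/2,1/(400\epsilon)\}\rfloor$, and suppose $d\ge d_0$. Consecutive attainable values of $Q$ between $1$ and $(n+1)^{K-2}$ differ by a factor of at most two. So we can satisfy the conditions in (7) with
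$$Q\ge\tfrac12\min\{1/(400d\epsilon),\ (n+1)^{K-2}\},$$
which gives the claim.

If $d<d_0$, then $\epsilon>1/(400d_0)$ or $n<2d_0$. In the first case the claim follows from $T_{\rm det}\ge1$. In the second, omit the core system and take $\tau=1$. The margin is then $1/(2Q)$, and a hit occurs within $T$ rounds with probability at most $T/Q$. Hence $T_{\rm det}\ge\frac13\min\{1/(2\epsilon),(n+1)^{K-2}\}$. This suffices because $n$ is bounded. ∎

## 6 Saddle-Point Problems with Exact Subgradients

The preceding lower bounds use the freedom to select a violated constraint. We now show that the quadratic cost for two agents remains when all reports are subgradients of one function.

**Proposition 5** Let $K=2$.

(a) A deterministic mechanism finds a point with gap at most $\epsilon$ in $Cn^2\log^2(1/\epsilon)$ rounds, for every saddle-point problem.

(b) Let $n$ exceed an absolute constant, and let $\epsilon\le n^{-3}$. Every deterministic mechanism that guarantees gap at most $\epsilon$ needs at least $cn^2\log(1/\epsilon)/\log n$ rounds. This holds already for minimizing a piecewise linear convex function.

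*Proof.* (a) Combine Proposition 2 with Lemma 1(c). The weights are fixed in advance, so each agent can form its own block of the average.

(b) Treat the output as the point played in the last round $T$. Set
$$d=\lfloor n/2\rfloor,\quad k=\lfloor d/2\rfloor,\quad\rho=\frac1{2\sqrt k},\quad\sigma=\frac\rho{8k},\quad\beta=\frac{2\epsilon}\rho,\quad\tau=2\beta.$$
For large $n$, we have
$$10\tau\sqrt d/\sigma=1280\,\epsilon k^2\sqrt d\le57\,\epsilon n^{5/2}\le\epsilon^{1/7}.$$
Suppose $T\le cn^2\log(1/\epsilon)/\log n$ with $c$ small. Then the probability in Lemma 5 is positive. Fix a matrix $A$ with the two properties stated there.

We construct the objective during the play. Let $V_j$ be the span of the first $j$ novel vectors $y_t$. Choose any unit vector $v_0\in\mathbb R^d$. When the $j$-th novel round occurs, and before reporting, choose a unit vector $v_j$ orthogonal to $V_j$ and to $v_0,\dots,v_{j-1}$. Define
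$$p_i(x)=\beta(v_i'x+\rho-4\sigma i),\qquad f_j=\max\{G,p_0,\dots,p_j\}.$$
Once $j$ novel rounds have occurred, report the gradient of the first maximal affine piece of $f_j$, in the order written. The readings of agent 2 lie in $S$. Hence $j<k$ throughout, and the vectors $v_j$ exist because $2j<d$. Let $f$ be the last function constructed.

We check that every report is also the gradient of the first maximal piece of $f$. Consider a round answered using $f_j$. If it is not open, then $G(z_t)>2\beta\ge p_i(x_t)$ for all $i$. If it is open, then $x_t$ is within distance $\sigma+\tau\sqrt d\le2\sigma$ of $V_j$. So $|v_i'x_t|\le2\sigma$ for all $i\ge j$, and

$$p_i(x_t)\le\beta(\rho-2\sigma-4\sigma j)\le p_j(x_t)\qquad\text{for all }i>j. \tag{8}$$

In both cases the later pieces do not change the report.

In a round that is not open, $f(z_t)>\tau>\epsilon$. In an open round, the lower bound on $p_j$ in (8) gives $f(z_t)>\beta(\rho-4\sigma k)=\epsilon$. On the other hand, $x^*=-\rho\sum_iv_i$ has norm at most $1/2$. The point $(x^*,x^*,Ax^*)$ therefore lies in $Z$, and $f$ vanishes there. So the output has gap greater than $\epsilon$. ∎

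The proof of (b) also allows explicit messages. If agent 2 receives $b$ extra bits per round, the number of records in Lemma 5 is multiplied by $2^{bT}$, and we obtain
$$T(b+\log n)\ge cn^2\log(1/\epsilon).$$
To match the planner's $O(n\log(1/\epsilon))$ rounds, the agents must therefore exchange $\Omega(n)$ bits per round.

## 7 Conclusions

We studied what agents can achieve when each sees only its own block of a subgradient. For convex systems under the Slater condition, the constant stepsize method is optimal for three agents, already in logarithmic dimension. Deterministic reports allow faster mechanisms, but none is polynomial in $K$, $n$, and $\log(1/\epsilon)$. With exact subgradients of a single function, two deterministic agents pay a factor of about $n$ relative to a planner.

Some cases are not settled here. For $K\ge3$, the middle terms in (2) differ by a polynomial factor. Our exponential lower bounds rely on the selection of violated constraints, and we do not claim them for subgradients of a single function. Finally, Proposition 5(b) concerns deterministic mechanisms and divides the primal variables between the agents. When one agent holds all primal variables and the other holds all multipliers, only the upper bound is established.
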